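\documentclass[12pt]{iopart}
\usepackage{iopams}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\trc}{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem*{thm}{Theorem}

\begin{document}

\title[Free fermion approximations of $\alpha$-determinantal sine processes]{Rigidity and sharp error bounds for free fermion approximations of $\alpha$-determinantal sine processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The union of $m$ independent sine processes is $\alpha$-determinantal with $\alpha=-1/m$. Cunden, Majumdar and O'Connell obtained it as a weak limit of excited states of spinless free fermions. We ask how far this can be improved when all determinantal processes on the line with Hermitian kernel are allowed. Suppose that the one- and two-point functions of a sequence of such processes converge weakly, on the whole line, to the $\alpha$-determinants of $\sin\pi\alpha(x-y)/(\pi\alpha(x-y))$, with $\alpha<0$. We prove that $-1/\alpha$ is then an integer $m$, that the processes converge, and that the kernels factorise asymptotically into a sine kernel and the overlap of an $m$-component spin. For $m\geq2$ the two-point function cannot reach its limit almost everywhere or in $L^1$. Assuming that the density converges in $L^1$, we find the least possible $L^2$ error, and a lower bound on the $L^1$ error which can be attained precisely when $\CC^m$ has $m+1$ mutually unbiased bases. For $m\geq 2$ we also show that, on a long interval, the total variation distance from the limit process to any Hermitian determinantal process is exponentially close to one.
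\end{abstract}

\maketitle

\section{Introduction}

A point process on $\R$ is called $\alpha$-determinantal with kernel $K$ if its correlation functions are
\be
\rho_n(x_1,\dots,x_n)=\operatorname{det}_{\alpha}K(x_i,x_j)=\sum_{\sigma\in S_n}\alpha^{n-\operatorname{cyc}(\sigma)}\prod_{i=1}^nK(x_i,x_{\sigma(i)}),
\ee
where $\operatorname{cyc}(\sigma)$ counts the cycles of $\sigma$~\cite{Shirai03,VereJones97}. Free fermions give the determinantal case $\alpha=-1$, with $K$ Hermitian~\cite{Macchi75,Soshnikov00}. Throughout this paper $\alpha<0$, and
\be
m=-\frac1\alpha,\qquad s(x)=\frac{\sin\pi\alpha x}{\pi\alpha x}.
\ee
When $m$ is an integer, the $\alpha$-determinantal process with kernel $s(x-y)$ is the union of $m$ independent sine processes, each of density $1/m$. We call it the \emph{$\alpha$-sine process}. It describes the positions in a Fermi gas with $m$ spin states.

Cunden, Majumdar and O'Connell~\cite{CMO19} showed that this process can be produced without spin. For every integer $m$ they found states of fermions in a harmonic trap whose bulk scaling limits converge to it weakly. They also observed that their correlation functions keep oscillating, and do not converge pointwise. Could other states give non-integer values of $m$, at least for the pair statistics? Is there a different mechanism leading to the same limit? Can the oscillations be removed, and if not, how small can they be made?

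We address these questions for arbitrary sequences of determinantal processes with Hermitian kernels $K_N$. No translation invariance or regularity is required. Our basic assumption is that
\be
\rho_1^N(x)\to1,\qquad\rho_2^N(x,y)\to1+\alpha\,s(x-y)^2\qquad\text{weakly on $\R$ and $\R^2$}.
\label{eq:H}
\ee
The first result is that~\eqref{eq:H} already forces $m$ to be an integer, and the processes to converge to the $\alpha$-sine process. The known obstruction to non-integer $m$, negativity of $\alpha$-determinants, is not visible in the two-point function when $m>1$. Moreover there is only one mechanism: locally in trace norm,
\be
K_N(x,y)=s(x-y)\,u_N(x)^*u_N(y)+o(1),\qquad u_N(x)\in\CC^m.
\ee
Thus the fermions must carry a spin $u_N(x)$ encoded in their position.

The second result measures the cost of this encoding. Let $m\geq2$ and let $I$ be a bounded interval. If~\eqref{eq:H} holds and $\rho_1^N\to1$ in $L^1(I)$, then
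\be
\liminf_{N\to\infty}\iint_{I^2}\left|\rho_2^N(x,y)-1-\alpha s(x-y)^2\right|\de x\de y\geq\frac{2(m-1)}{m^2(m+1)}\iint_{I^2}s(x-y)^2\de x\de y.
\ee
Some sequence attains equality if and only if $\CC^m$ has $m+1$ mutually unbiased bases, which is the case whenever $m$ is a prime power. For $\alpha=-1/2$ the optimal constant is $1/6$, while the states of~\cite{CMO19} give $1/\pi$. We also obtain an $L^2$ bound that is sharp for every $m$, the analogous bounds for real kernels, and a lower bound in total variation. The precise statements are collected in the Theorem of Section~\ref{sec:sum}.

Section~\ref{sec:fermions} reviews related work and the standard facts that we need. In Section~\ref{sec:spin} we start from the example of~\cite{CMO19} and then prove that its structure is forced by~\eqref{eq:H}. Section~\ref{sec:error} contains the lower bounds and the states that attain them. We close with the summary, an example showing the role of the assumptions, and some open questions.

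\paragraph{Some notation.} Weak convergence of functions means convergence against continuous test functions of compact support; this is less demanding than the notion used in~\cite{CMO19}. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $\xi^*\eta$ for the scalar product of two vectors, and $\hat f(k)=\int f(x)e^{-ikx}\de x$. Inside double integrals, $s$ stands for $s(x-y)$. Intervals have positive length.

\section{Free fermions and determinantal processes}
\label{sec:fermions}

Fermi seas made of several shells, and their pair statistics, were studied by Torquato, Scardicchio and Zachary~\cite{Torquato08}. Their link with $\alpha$-determinants is due to~\cite{CMO19}, which is the work closest to ours. Several inverse results are known in other settings. A symmetric kernel is determined, up to conjugation, by \emph{all} its correlation functions~\cite{Stevens21}. Within a class of holomorphic kernels on the disc, invariant one- and two-point functions determine the law~\cite{Fang26}. Lubinsky~\cite{Lubinsky08} identified scaling limits of Christoffel--Darboux kernels through an extremal property of the sine kernel among functions of exponential type. Section~\ref{sec:spin} shares this last idea. Here, however, the kernels have no analytic structure and need not converge, so the extremal argument is applied to an operator-valued limit. Lower bounds for approximation by determinantal processes on a finite set, coming from positive correlations in the target, appear in~\cite{Anzai26}. Our target has negative pair correlations. The finite-dimensional geometry in Section~\ref{sec:error} goes back to Welch's inequality~\cite{Welch74} and to the relation between projective $2$-designs and mutually unbiased bases~\cite{Klappenecker05,Zauner99}.

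\paragraph{Kernels.} From now on, a \emph{kernel} is a self-adjoint, locally trace class operator on $L^2(\R)$ with $0\leq K\leq1$. These are the locally trace class Hermitian operators that define a determinantal process~\cite{Macchi75,Soshnikov00}. We treat two cases together: $\FF=\CC$ for general kernels and $\FF=\R$ for real kernels. Take a real orthonormal basis $(e_j)$ of $L^2(\R)$, and let $F(x)\in\ell^2(\FF)$ have entries $\overline{(K^{1/2}e_j)(x)}$. Then
\be
K(x,y)=F(x)^*F(y),\qquad\rho_1(x)=|F(x)|^2,\qquad\int F(x)F(x)^*\de x\leq\Id.
\label{eq:F}
\ee

\paragraph{Moments.} If the number of points in an interval $I$ has mean $\mu$, then its variance is at most $\mu$. Its $n$-th factorial moment is at most $\mu^n$, by Hadamard's inequality $\rho_n\leq\prod_i\rho_1(x_i)$. Hence, along a sequence of kernels, tightness of this number implies that all its moments are bounded. By uniform integrability, weak convergence of the processes implies weak convergence of the correlation functions. In the same way, convergence in total variation on $I$ implies convergence of $\rho_n$ in $L^1(I^n)$.

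\paragraph{Band-limited functions.} Let $\phi$ be continuous and integrable, with $\hat\phi(k)=0$ for $|k|>2\pi/\lambda$. Then $\phi$ is entire, and for every real $x$
\begin{align}
\int\phi(y)\,\de y&=\lambda\sum_{j\in\Z}\phi(x+j\lambda),\label{eq:poisson}\\
\phi(x)&=\frac{\lambda^2}{\pi^2}\sin^2\frac{\pi x}{\lambda}\;\sum_{j\in\Z}\left(\frac{\phi(j\lambda)}{(x-j\lambda)^2}+\frac{\phi'(j\lambda)}{x-j\lambda}\right).\label{eq:vaaler}
\end{align}
The first identity is Poisson summation. The second is a classical interpolation formula, see~\cite[Theorem 9]{Vaaler85}.

\section{Hidden spin}
\label{sec:spin}

\subsection{Block projection processes}
\label{sec:example}

For $\alpha=-1/2$, the bulk kernel found in~\cite{CMO19} is $s(x-y)\cos\omega(x-y)$, with $\omega\to\infty$. It can be written as
\be
s(x-y)\,u(x)^*u(y),\qquad u(x)=(\cos\omega x,\sin\omega x)^T,
\label{eq:CMO}
\ee
and $u(x)u(x)^*$ oscillates around $\Id/2$. The kernels with several blocks have the same form. There $u(x)\in\R^m$ consists of the pairs $\sqrt{2/m}\,(\cos\omega_jx,\sin\omega_jx)$, with one more entry $1/\sqrt m$ if $m$ is odd.

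We will show that~\eqref{eq:H} implies that $m$ is an integer, and that there are locally square integrable functions $u_N\colon\R\to\FF^m$ such that
\be
\begin{aligned}
&K_N(x,y)-s(x-y)\,u_N(x)^*u_N(y)\to0&&\text{in trace norm on every bounded interval},\\
&u_N(x)u_N(x)^*\to\Id/m&&\text{weakly}.
\end{aligned}
\label{eq:spin}
\ee

\subsection{An operator-valued limit}

For the moment assume only that $\rho_1^N\to1$ and $\rho_2^N(x,y)\to1+h(x-y)$ weakly, where $h$ is continuous and integrable. Write $K_N$ as in~\eqref{eq:F} and set
\be
A_N(f)=\int f(x)F_N(x)F_N(x)^*\de x.
\ee
Since $|K_N(x,y)|^2=\rho_1^N(x)\rho_1^N(y)-\rho_2^N(x,y)$, for real test functions $f,g$ we have
\be
\trc A_N(f)\to\int f,\qquad\trc A_N(f)A_N(g)\to-\iint f(x)g(y)h(x-y)\de x\de y.
\label{eq:traces}
\ee

\paragraph{Compactness.} Choose a continuous $w>0$ that decays so fast that $\int w\rho_1^N\leq1$ for all $N$. For almost every $x$, the vector $F_N(x)$ is orthogonal to the null space of $A_N(w)$. We may therefore replace it by its coordinates along the other eigenvectors of $A_N(w)$, ordered by decreasing eigenvalue and padded with zeros if necessary. This preserves~\eqref{eq:F}. Now $A_N(w)$ is diagonal, and its $r$-th entry is at most $1/r$.

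Let $Q_r$ be the projection onto the coordinates beyond the $r$-th. If $0\leq f\leq cw$, then $0\leq A_N(f)\leq cA_N(w)$, and so
\be
\|Q_rA_N(f)\|_2^2\leq\|Q_rA_N(f)Q_r\|\,\trc A_N(f)\leq\frac{c^2}{r}.
\ee
Thus the $A_N(f)$ are uniformly close to their $r\times r$ corners, which are bounded. They form a relatively compact set in the Hilbert--Schmidt norm. Also $\|A_N(f)\|_2\leq\int|f|\rho_1^N$. A diagonal argument shows that every subsequence has a further subsequence along which
\be
\|A_N(f)-A(f)\|_2\to0\qquad\text{for all test functions $f$},
\label{eq:HS}
\ee
for some operators $A(f)$. We fix such a subsequence.

\paragraph{The density of the limit.} Let $f_\varepsilon\geq0$ be test functions of integral one, supported in $[x-\varepsilon,x+\varepsilon]$. By~\eqref{eq:traces} and the continuity of $h$, the operators $A(f_\varepsilon)$ are Cauchy in $\|\cdot\|_2$ as $\varepsilon\to0$. Call their limit $W(x)$. Using Fatou's lemma for the trace, we get
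\be
W(x)\geq0,\qquad\trc W(x)\leq1,\qquad\trc W(x)W(y)=-h(x-y).
\label{eq:W}
\ee
In particular $W$ is bounded and continuous in $\|\cdot\|_2$. Expanding $\|A(f)-\int fW\|_2^2$ by means of~\eqref{eq:traces} gives zero. Together with~\eqref{eq:F}, this yields
\be
A(f)=\int f(x)W(x)\de x,\qquad\int\xi^*W(x)\xi\,\de x\leq|\xi|^2\quad\text{for all $\xi\in\ell^2$}.
\label{eq:Wint}
\ee

\subsection{Quantisation of $\alpha$}
\label{sec:quant}

Suppose in addition that $\hat h(k)=0$ for $|k|>2\pi/m$. This holds for $h=\alpha s^2$. If $f$ is a Schwartz function and $\hat f$ vanishes on $[-2\pi/m,2\pi/m]$, then
\be
\Big\|\int f(x)W(x)\de x\Big\|_2^2=-\iint\overline{f(x)}f(y)h(x-y)\de x\de y=0.
\ee
Each matrix element $\phi(x)=\xi^*W(x)\eta$ is continuous, and it is integrable by~\eqref{eq:Wint} and the Cauchy--Schwarz inequality. We have just seen that $\hat\phi$ vanishes for $|k|>2\pi/m$. So~\eqref{eq:poisson} and~\eqref{eq:vaaler} apply to it with $\lambda=m$.

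Put $P(x)=mW(x)$. By positivity and~\eqref{eq:poisson},
\be
\xi^*P(x)\xi\leq\sum_{j\in\Z}\xi^*P(x+jm)\xi=\int\xi^*W(y)\xi\,\de y\leq|\xi|^2.
\label{eq:pauli}
\ee
(For scalar functions this is a classical bound on positive band-limited functions, cf.~\cite{Boas45}.) The eigenvalues of $P(x)$ therefore lie in $[0,1]$, and their sum is at most $m$. By convexity, the sum of their squares is at most $\lfloor m\rfloor+\theta^2$, where $\theta=m-\lfloor m\rfloor$. That sum equals $-m^2h(0)$, so
\be
h(0)\geq\alpha+\alpha^2\theta(1-\theta).
\label{eq:contact}
\ee

From now on we assume~\eqref{eq:H}, that is, $h=\alpha s^2$. Then $h(0)=\alpha$, and~\eqref{eq:contact} shows that \emph{$m$ is an integer}. Furthermore $\trc(P(x)-P(x)^2)\leq m-m=0$. Hence \emph{$P(x)$ is an orthogonal projection of rank $m$}.

\subsection{Reconstruction of the kernel}
\label{sec:recon}

Let $E_x$ be the range of $P(x)$, and abbreviate $P_j=P(jm)$ and $s_j(x)=s(x-jm)$. From $\trc P(x)P(y)=m\,s(x-y)^2$ we learn two things. The spaces $E_x$ and $E_y$ are orthogonal when $x-y$ is a nonzero multiple of $m$. Also $P$ is Lipschitz, because $\|P(x)-P(y)\|_2^2=2m(1-s(x-y)^2)$. By the equality in~\eqref{eq:pauli}, the projection $\sum_jP(x+jm)$ does not depend on $x$. Therefore
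\be
\sum_{j\in\Z}P_j\ \text{ acts as the identity on every $E_x$}.
\label{eq:complete}
\ee

\paragraph{Three projections.} Take $\xi\in E_{jm}$ and $\eta\in E_{lm}$, and consider
\be
\phi(x)=\xi^*P(x)\eta=(P(x)\xi)^*(P(x)\eta).
\ee
At a point $nm$ with $n\neq j,l$, both Lipschitz factors vanish, so $\phi$ has a double zero. Only the indices $j$ and $l$ contribute to~\eqref{eq:vaaler}.

If $j=l$, integrability of $\phi$ forces $\phi'(jm)=0$, and so $\phi=s_j^2\,\xi^*\eta$. If $j\neq l$, then $\phi(jm)=\phi(lm)=0$, and integrability forces $\phi'(jm)+\phi'(lm)=0$. Then $\phi$ is a constant multiple of $s_js_l$. Thus there are operators $U_{jl}$, independent of $x$, with
\be
P_jP(x)P_l=s_j(x)s_l(x)\,U_{jl},\qquad U_{jj}=P_j.
\label{eq:three}
\ee

For $x\notin m\Z$, put $V_j(x)=P(x)P_j/s_j(x)$. By~\eqref{eq:three}, it maps $E_{jm}$ isometrically into $E_x$. It is onto, since both spaces have dimension $m$. It follows that $U_{j0}=V_j(x)^*V_0(x)$ maps $E_0$ isometrically onto $E_{jm}$.

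Identify $E_0$ with $\FF^m$, and regard $V(x)=V_0(x)$ as an isometry from $\FF^m$ into $\ell^2$. Equation~\eqref{eq:three} says that $P_jV(x)=s_j(x)U_{j0}$. Using~\eqref{eq:complete} and the sampling identity $\sum_js_j(x)s_j(y)=s(x-y)$, we obtain
\be
V(x)^*V(y)=\sum_{j\in\Z}s_j(x)s_j(y)\,U_{j0}^*U_{j0}=s(x-y)\Id,\qquad V(x)V(x)^*=P(x).
\label{eq:V}
\ee
In particular $\|V(x)-V(y)\|^2=2-2s(x-y)$, so $V$ and~\eqref{eq:V} extend by continuity to all of $\R$.

\paragraph{The spin.} Define $u_N(x)=V(x)^*F_N(x)\in\FF^m$. If $M(x)$ is a compactly supported family of operators, continuous in $\|\cdot\|_2$, then
\be
\int F_N(x)^*M(x)F_N(x)\de x\to\frac1m\int\trc\big(M(x)P(x)\big)\de x.
\ee
For $M(x)=f(x)M_0$ this follows from~\eqref{eq:HS} and~\eqref{eq:Wint}. A general $M$ is a uniform limit of finite sums of such terms, with supports in a fixed interval.

Take $M=fVBV^*$, with $B$ an $m\times m$ matrix. We find $\int f\,u_N^*Bu_N\to m^{-1}\trc B\int f$, which is the second line of~\eqref{eq:spin}. Consequently
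\be
|F_N(x)-V(x)u_N(x)|^2=\rho_1^N(x)-|u_N(x)|^2
\ee
tends to zero weakly. Being nonnegative, it tends to zero in $L^1(I)$ for every bounded interval $I$.

Now view $F_N$ and $G_N=Vu_N$ as operators from $L^2(I)$ to $\ell^2$. Their Hilbert--Schmidt norms are bounded, so
\be
\|F_N^*F_N-G_N^*G_N\|_1\leq\|F_N-G_N\|_2\,\big(\|F_N\|_2+\|G_N\|_2\big)\to0.
\ee
By~\eqref{eq:V}, this is the first line of~\eqref{eq:spin}.

It remains to remove the subsequence. Both lines of~\eqref{eq:spin} can be tested on countably many intervals and test functions. Summing the errors, truncated at one and with summable weights, we can write~\eqref{eq:spin} as a single condition $\varepsilon_N(u_N)\to0$. Every subsequence has a further one along which $\inf_u\varepsilon_N(u)\to0$. So this infimum tends to zero, and~\eqref{eq:spin} holds along the full sequence.

\subsection{Higher correlations and $\alpha$-determinants}
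\label{sec:higher}

Let $p_N=u_Nu_N^*$, let $f_1,\dots,f_n$ be test functions, and set $x_{n+1}=x_1$. By~\eqref{eq:spin},
\begin{align}
\trc(f_1K_N\cdots f_nK_N)&=\int\trc\big(p_N(x_1)\cdots p_N(x_n)\big)\prod_{i=1}^nf_i(x_i)s(x_i-x_{i+1})\,\de x_i+o(1)\nonumber\\
&\to m^{1-n}\int\prod_{i=1}^nf_i(x_i)s(x_i-x_{i+1})\,\de x_i.
\end{align}
Apply this to each cycle in the expansion of $\det K_N(x_i,x_j)$. A permutation $\sigma\in S_n$ acquires the weight $(-1/m)^{n-\operatorname{cyc}(\sigma)}$, and so
\be
\rho_n^N(x_1,\dots,x_n)\to\operatorname{det}_\alpha s(x_i-x_j)\qquad\text{weakly, for every $n$}.
\ee
Hadamard's inequality lets us pass to the limit in the series
\be
\mathbb E\prod_i\big(1-f(x_i)\big)=\sum_{n\geq0}\frac{(-1)^n}{n!}\int f^{\otimes n}\rho_n^N.
\ee
Hence the Laplace functionals converge, and the processes converge weakly to the $\alpha$-sine process.

\section{Error bounds}
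\label{sec:error}

In this section $m\geq2$ is an integer and $I$ is a bounded interval. We write
\be
\Delta_N(x,y)=\rho_2^N(x,y)-1-\alpha s(x-y)^2
\label{eq:Delta}
\ee
for the error in the two-point function, and we set
\be
\gamma=\frac{m-1}{m^2d},\qquad d=\begin{cases}m+1&\text{if $\FF=\CC$},\\ m/2+1&\text{if $\FF=\R$}.\end{cases}
\label{eq:gamma}
\ee

\subsection{Lower bounds for the two-point function}
\label{sec:lower}

Assume~\eqref{eq:H}. The trace norm of an operator on $L^2(I)$ controls the $L^1$ norm of its diagonal and the $L^2$ norm of its kernel. So~\eqref{eq:spin} gives $\rho_1^N-|u_N|^2\to0$ in $L^1(I)$, and
\be
\rho_2^N(x,y)=|u_N(x)|^2|u_N(y)|^2-s(x-y)^2|u_N(x)^*u_N(y)|^2+o(1)\qquad\text{in $L^1(I^2)$}.
\label{eq:rho2}
\ee

Suppose first that $\rho_1^N\to1$ in $L^1(I)$. Since $(|u|-1)^2\leq\big||u|^2-1\big|$, we can change $u_N$ by $o(1)$ in $L^2(I)$ to make it a unit vector everywhere on $I$. Then $p_N=u_Nu_N^*$ is a projection of rank one, and
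\be
\Delta_N=-s^2z_N+o(1)\quad\text{in $L^1(I^2)$},\qquad z_N(x,y)=\trc p_N(x)p_N(y)-\frac1m.
\label{eq:z}
\ee
The second line of~\eqref{eq:spin} gives
\be
\int_I\Big(p_N(x)-\frac{\Id}{m}\Big)\de x\to0,\qquad\iint_{I^2}s^2z_N\to0.
\label{eq:mean}
\ee

\paragraph{The $L^2$ error.} Let $\mathcal T$ be the real vector space of traceless self-adjoint $m\times m$ matrices over $\FF$, with the trace scalar product. It has dimension $(m-1)d$. To a rank one projection $p$ we associate
\be
Z(p)=p-\frac{\Id}{m}\in\mathcal T,\qquad D(p)=Z(p)\otimes Z(p)-\frac{\Id_{\mathcal T}}{md},
\ee
where $D(p)$ is an operator on $\mathcal T$. We have $\langle Z(p),Z(q)\rangle=\trc pq-1/m$, and in particular $|Z(p)|^2=1-1/m$. Expanding the Hilbert--Schmidt product gives the identity behind Welch's inequality,
\be
\Big(\trc pq-\frac1m\Big)^2=\gamma+\langle D(p),D(q)\rangle.
\label{eq:welch}
\ee
Let $D_N(x)=D(p_N(x))$ on $I$, and $D_N=0$ elsewhere. The functions $g=s^2$ and $g=s^4$ have nonnegative Fourier transforms, so for both
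\be
\iint g(x-y)\langle D_N(x),D_N(y)\rangle\de x\de y=\frac1{2\pi}\int\hat g(k)\,\|\hat D_N(k)\|_2^2\,\de k\geq0.
\label{eq:pd}
\ee
Hence $\iint_{I^2}s^4z_N^2\geq\gamma\iint_{I^2}s^4$. The remainder in~\eqref{eq:z} does no harm, because $|s^2z_N|\leq1$ and $(a+b)^2\geq a^2-2|b|$ when $|a|\leq1$. We conclude that
\be
\liminf_{N\to\infty}\iint_{I^2}\Delta_N^2\geq\gamma\iint_{I^2}s^4.
\label{eq:L2}
\ee

\paragraph{The $L^1$ error.} For $0\leq\tau\leq1$ and $z=\tau-1/m$, one checks that
\be
|z|=2z^2+\Big(\frac2m-1\Big)z+2R(\tau),\qquad R(\tau)=\begin{cases}\tau\,(1/m-\tau)&\text{if $\tau\leq1/m$},\\(\tau-1/m)(1-\tau)&\text{if $\tau\geq1/m$}.\end{cases}
\ee
The function $R$ is continuous and nonnegative, and it vanishes only at $0$, $1/m$ and $1$. Combining this with~\eqref{eq:z}, \eqref{eq:mean} and~\eqref{eq:welch},
\begin{align}
\iint_{I^2}|\Delta_N|=2\gamma\iint_{I^2}s^2&+2\iint_{I^2}s^2\,\langle D_N(x),D_N(y)\rangle\nonumber\\
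&+2\iint_{I^2}s^2\,R\big(\trc p_N(x)p_N(y)\big)+o(1).
\label{eq:exact}
\end{align}
The last two integrals are nonnegative. Therefore
\be
\liminf_{N\to\infty}\iint_{I^2}|\Delta_N|\geq2\gamma\iint_{I^2}s^2.
\label{eq:L1}
\ee

\paragraph{Oscillating densities.} Even without the assumption on $\rho_1^N$, no subsequence of $\Delta_N$ tends to zero in $L^1(I^2)$. Suppose one does. The matrices
\be
B_N(x)=\int_I\big(|u_N(y)|^2\Id-s(x-y)^2u_N(y)u_N(y)^*\big)\de y
\ee
are equicontinuous in $x$. By~\eqref{eq:spin} they converge, uniformly on $I$, to $b(x)\Id$, where $b(x)=\int_I(1+\alpha s(x-y)^2)\de y\geq|I|/2$. Integrating~\eqref{eq:rho2} over $y$ gives $u_N^*B_Nu_N\to b$ in $L^1(I)$. Thus $|u_N|^2\to1$ and $\rho_1^N\to1$ in $L^1(I)$. Now~\eqref{eq:L1} applies and gives a contradiction.

Nor can a subsequence of $\Delta_N$ tend to zero almost everywhere on $I^2$. Indeed $\rho_2^N\geq0$ and $\iint_{I^2}\Delta_N\to0$, so Scheff\'e's lemma would give convergence in $L^1$.

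\subsection{Optimal states and mutually unbiased bases}
\label{sec:optimal}

Two orthonormal bases of $\FF^m$ are \emph{mutually unbiased} if $|\xi^*\eta|^2=1/m$ for every $\xi$ in the first and every $\eta$ in the second. A family of $d$ pairwise unbiased bases, with $d$ as in~\eqref{eq:gamma}, is called \emph{complete}.

\paragraph{Construction.} Let $v\colon\R\to\FF^m$ be measurable and of period one, with $|v|=1$ and $\int_0^1vv^*=\Id/m$. For $N\geq1$ define
\be
K_N(x,y)=s(x-y)\,v(Nx)^*v(Ny).
\label{eq:optimal}
\ee
This is an orthogonal projection, so it describes a pure state of free fermions. To see it, consider the space of $f\in L^2(\R;\CC^m)$ with $\hat f$ supported in $[-\pi/m,\pi/m]$. Its reproducing kernel is $s(x-y)\Id/m$. On this space set $(Tf)(x)=\sqrt m\,v(Nx)^*f(x)$. The entries of $ff^*$ satisfy~\eqref{eq:poisson} with $\lambda=1/N$, and so
\be
\|Tf\|^2=mN\int_0^{1/N}v(Nx)^*\Big(\int_\R ff^*\Big)v(Nx)\,\de x=\|f\|^2.
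\ee
Thus $T$ is an isometry, and $K_N=TT^*$ is a projection.

The density of~\eqref{eq:optimal} is exactly one, and $\Delta_N=-s^2\,(|v(Nx)^*v(Ny)|^2-1/m)$. Averaging over the periods shows that~\eqref{eq:H} holds and that
\be
\lim_{N\to\infty}\iint_{I^2}|\Delta_N|^r=\mathbb E\Big|\tau-\frac1m\Big|^r\iint_{I^2}s^{2r},\qquad r=1,2.
\ee
Here $\tau=|v(X)^*v(Y)|^2$, with $X,Y$ independent and uniform on $[0,1]$.

First choose $v$ so that $v(X)$ is uniform on the unit sphere of $\FF^m$. Then $\mathbb E\tau^2$ equals $2/(m(m+1))$ for $\FF=\CC$ and $3/(m(m+2))$ for $\FF=\R$. In both cases $\tau$ has variance $\gamma$, and~\eqref{eq:L2} is an equality.

Next suppose that $\FF^m$ has a complete family of unbiased bases. Let $v$ run through its $md$ vectors, on intervals of equal length. Then $\tau=1$ with probability $1/(md)$, $\tau=0$ with probability $(m-1)/(md)$, and $\tau=1/m$ otherwise. Hence $\mathbb E|\tau-1/m|=2\gamma$, and~\eqref{eq:L1} is an equality.

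\paragraph{Necessity of unbiased bases.} Conversely, take any sequence of kernels that satisfies~\eqref{eq:H}, has $\rho_1^N\to1$ in $L^1(I)$, and gives equality in~\eqref{eq:L1}. Along a subsequence, the last two integrals in~\eqref{eq:exact} tend to zero. We may also assume that the law of $p_N(x)$, for $x$ uniform in $I$, converges to a probability measure $\nu$ on the compact set of rank one projections.

The functions $\hat D_N$ are uniformly Lipschitz, and the Fourier transform of $s^2$ is positive near the origin. So~\eqref{eq:pd} forces $\hat D_N(0)\to0$. Since $s(x-y)^2>0$ almost everywhere and $R$ is bounded, we also have $\iint_{I^2}R(\trc p_N(x)p_N(y))\to0$. Together with~\eqref{eq:mean}, this gives
\be
\int Z\,\de\nu=0,\qquad\int D\,\de\nu=0,\qquad\iint R(\trc pq)\,\de\nu(p)\de\nu(q)=0.
\label{eq:design}
\ee
What remains is a weighted form of~\cite[Theorem 4]{Klappenecker05}, for which we give a direct proof.

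By the third condition, distinct points $p,q$ of the support of $\nu$ have $\trc pq\in\{0,1/m\}$. In particular the support is finite. Fix $p$ in it, and let $a$ be its mass. Pairing the first condition with $Z(p)$ shows that the points orthogonal to $p$ have total mass $(m-1)a$. Applying the second condition to the vector $Z(p)$ gives
\be
a\Big(1-\frac1m\Big)Z(p)-\frac1m\sum_{q\perp p}\nu(\{q\})Z(q)=\frac{Z(p)}{md}.
\label{eq:balance}
\ee
The scalar product of~\eqref{eq:balance} with $Z(p)$ reads $a(m-1)/m=(m-1)/(m^2d)$, so $a=1/(md)$. Hence $\nu$ is uniform on $md$ points, each orthogonal to exactly $m-1$ others.

Now~\eqref{eq:balance} reduces to $p+\sum_{q\perp p}q=\Id$. Projections that add up to the identity are pairwise orthogonal. The support therefore splits into $d$ orthonormal bases, and all overlaps between different bases equal $1/m$. This is a complete family.

\subsection{Total variation}
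\label{sec:tv}

Let $\operatorname{TV}_I(K)\in[0,1]$ be the total variation distance between the determinantal process with kernel $K$ and the $\alpha$-sine process, both restricted to $I$. There are $\ell,\delta>0$, depending only on $m$, such that
\be
\operatorname{TV}_I(K)>\delta\qquad\text{for every kernel $K$ and every interval $I$ of length $\ell$}.
\label{eq:cell}
\ee
Otherwise, by translation invariance, we could find kernels with $\operatorname{TV}_{[-N,N]}(K_N)\leq1/N$. By Section~\ref{sec:fermions}, the limits~\eqref{eq:H} would then hold locally in $L^1$, contradicting~\eqref{eq:L1}.

To amplify~\eqref{eq:cell} we use an inequality of Pemantle and Peres~\cite[Theorem 3.5]{Pemantle14}. Consider a determinantal process with Hermitian kernel whose number of points has finite mean $\mu$. If a statistic $X$ changes by at most one when a point is added or removed, then for $a>0$
\be
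\mathbb P(X-\mathbb EX\geq a)\leq3\exp\Big(-\frac{a^2}{16(a+2\mu)}\Big).
\label{eq:PP}
\ee
The same bound holds for $-X$. It also applies to the $\alpha$-sine process on $I$, which is the image of a determinantal process on $m$ disjoint copies of $I$.

Let $I$ have length $L=n\ell$, and divide it into $n$ cells of length $\ell$. In each cell choose an event that is more likely, by at least $\delta$, under $K$ than under the $\alpha$-sine process. Let $X$ count how many of these events occur. Its means under the two laws differ by at least $n\delta$. Let $\mu$ be the mean number of points in $I$ under $K$.

If $\mu\leq2L$, we distinguish the two laws by comparing $X$ with the midpoint of its two means. By~\eqref{eq:PP} with $a=n\delta/2$, each error probability is at most $3\exp(-n\delta^2/(32\delta+256\ell))$. If $\mu>2L$, we compare the number of points with $3\mu/4$ instead. By~\eqref{eq:PP} with $a=\mu/4$, each error probability is at most $3e^{-\mu/576}$.

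Since $\operatorname{TV}_I$ increases with $I$, there are $c,C>0$, depending only on $m$, such that for every kernel and every bounded interval
\be
\operatorname{TV}_I(K)\geq1-Ce^{-c|I|}.
\label{eq:TV}
\ee

\section{Summary and remarks}
\label{sec:sum}

The following statement collects what has been proved.

\begin{thm}
Let $\alpha<0$, $m=-1/\alpha$ and $s(x)=\sin(\pi\alpha x)/(\pi\alpha x)$. Consider determinantal processes on $\R$ whose kernels $K_N$ are self-adjoint, locally trace class and $\FF$-valued, where $\FF=\CC$ or $\R$.
\begin{itemize}
\item[(i)] The one- and two-point functions satisfy~\eqref{eq:H} if and only if $m$ is an integer and the processes converge weakly to the $\alpha$-sine process. In that case the kernels have the form~\eqref{eq:spin}, with $u_N(x)\in\FF^m$.
\end{itemize}
Now let $m\geq2$ be an integer, let $I$ be a bounded interval, and define $\Delta_N$, $\gamma$ and $d$ by~\eqref{eq:Delta} and~\eqref{eq:gamma}.
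\begin{itemize}
\item[(ii)] If~\eqref{eq:H} holds, then no subsequence of $\Delta_N$ tends to zero in $L^1(I^2)$, or almost everywhere on $I^2$. If in addition $\rho_1^N\to1$ in $L^1(I)$, then
\[
\liminf_{N\to\infty}\iint_{I^2}|\Delta_N|\geq2\gamma\iint_{I^2}s^2,\qquad\liminf_{N\to\infty}\iint_{I^2}\Delta_N^2\geq\gamma\iint_{I^2}s^4.
\]
\item[(iii)] Among sequences satisfying both assumptions of (ii), the second bound is attained for every $m$. The first is attained if and only if $\FF^m$ has $d$ mutually unbiased bases. Whenever a bound is attained, it is attained by projection kernels of constant density.
\item[(iv)] Every determinantal process with a self-adjoint, locally trace class kernel is at total variation distance at least $1-Ce^{-c|I|}$ from the $\alpha$-sine process on $I$. The constants $c,C>0$ depend only on $m$.
\end{itemize}
\end{thm}

Part (i) is proved in Sections~\ref{sec:quant}--\ref{sec:higher}; its `if' direction is the remark on moments in Section~\ref{sec:fermions}. Parts (ii), (iii) and (iv) are proved in Sections~\ref{sec:lower}, \ref{sec:optimal} and~\ref{sec:tv}. For $\alpha=-1$, part (i) says that convergence of Hermitian determinantal processes to the sine process follows from weak convergence of their first two correlation functions. For $m\geq2$, part (iv) and the Borel--Cantelli lemma show that the $\alpha$-sine process on $\R$ is singular with respect to every Hermitian determinantal process.

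\subsection{Pair statistics and optimal constants}

For $\alpha=-1/2$, the kernels~\eqref{eq:CMO} have error $-\frac12s(x-y)^2\cos2\omega(x-y)$. The table compares their limiting errors with the optimal ones.
\begin{center}
\begin{tabular}{lcc}
\hline
&$\iint|\Delta_N|\big/\iint s^2$&$\iint\Delta_N^2\big/\iint s^4$\\
\hline
block projection process of~\cite{CMO19}&$1/\pi$&$1/8$\\
best real kernels&$1/4$&$1/8$\\
best complex kernels&$1/6$&$1/12$\\
\hline
\end{tabular}
\end{center}
So the original construction is optimal in $L^2$ among real kernels. The last row is achieved by letting the spin run through the six eigenvectors of the Pauli matrices.

Complete families of unbiased bases exist in $\CC^m$ when $m$ is a prime power~\cite{Wootters89}, and in $\R^m$ when $m=2$ or $m$ is a power of four~\cite{Calderbank97}. Recent computer-assisted work excludes a complete family in $\CC^6$~\cite{Cardenes26,OpenAI26}. Granting this, $\alpha=-1/6$ is the first value at which the complex $L^1$ bound is not attained.

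The structure factor $S(k)=1+\hat h(k)=\min\{1,|k|/(2\pi|\alpha|)\}$ computed in~\cite{CMO19} makes sense for non-integer $m$ too. Inequality~\eqref{eq:contact} measures by how much free fermions miss it. Any limit with unit density, continuous integrable $h$, and $S(k)=1$ for $|k|>2\pi|\alpha|$ exceeds the required value of $h(0)$ by at least $\alpha^2\theta(1-\theta)$. This bound is sharp. Take a Fermi sea made of $\lfloor m\rfloor$ intervals of length $2\pi/m$ and one of length $2\pi\theta/m$, and move them apart. The cross terms in $|K_N|^2$ vanish weakly by the Riemann--Lebesgue lemma, leaving $h(0)=-(\lfloor m\rfloor+\theta^2)/m^2$.

\subsection{Short windows and other models}

Assumption~\eqref{eq:H} is made on the whole line, and it cannot simply be restricted to $I$. Let $m>1$ be real and $|I|<\sqrt m$. On $L^2(I)$, the positive operator
\be
K_N(x,y)=\frac{s(x-y)}{\sqrt m}+\Big(1-\frac1{\sqrt m}\Big)\frac{\sin N(x-y)}{N(x-y)}
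\ee
has norm at most $|I|/\sqrt m+\pi/N$, so it is a kernel for large $N$. Its density is one, and its two-point function converges to $1+\alpha s^2$ in $L^1(I^2)$. On such a window neither the quantisation of $\alpha$ nor the bound~\eqref{eq:L1} survives.

Some questions are left open. We do not know the optimal $L^1$ constant when there is no complete family of unbiased bases. The constants in~\eqref{eq:TV} come from compactness, and we have not determined their dependence on $m$. Finally, our arguments rest on the positivity of the kernel. They do not decide whether a system of interacting particles can have the two-point function $1+\alpha s^2$ for a non-integer $m>1$.

\end{document}
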